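# Optimal Importance Resampling for SGD: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling and random reshuffling are the two standard ways to speed up Stochastic Gradient Descent (SGD) by choosing the order of the data. Mishchenko, Khaled and Richtárik combined them by duplicating examples before shuffling. We determine what the best possible combination achieves.

Consider $n$ smooth convex losses, a $\mu$-strongly convex regularizer, average condition number $\kappa$, and bounds $G_i$ on the gradient norms at the solution, none of which exceeds the sum of the others. After a burn-in of order $\kappa\log(2\kappa)$, the best worst-case squared error of SGD with $K$ gradient evaluations is, up to absolute constants,

$$
\frac{1}{\mu^2n^2}\ \min_{m_1+\dots+m_n\le K}\ \sum_{i=1}^n G_i^2\min\Big\{\frac1{m_i},\frac{\kappa}{m_i^2}\Big\}.
$$

Frequently visited examples should therefore be drawn in proportion to $G_i^{2/3}$, rather than $G_i$. A simple method, Spaced Resampling, attains this error for every such regularizer. The lower bound holds already for weight decay. It covers every data order, every sequence of nonnegative stepsizes, and minibatches too small to hold more than half of $\sum_iG_i$, even if all of these are chosen with full knowledge of the problem. We also show how to learn the $G_i$ during the run.

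## 1 Introduction

We study regularized empirical risk minimization,

$$
\min_{x\in\mathbb R^d}\Big[P(x):=f(x)+\psi(x)\Big],\qquad f:=\frac1n\sum_{i=1}^n f_i . \tag{1}
$$

The following assumption is in force everywhere.

**Assumption 1.** Each $f_i$ is convex and $L_i$-smooth with $L_i>0$. The regularizer $\psi$ is proper, closed and $\mu$-strongly convex with $\mu>0$. The solution $x_*$ satisfies $\|\nabla f_i(x_*)\|\le G_i$.

We write

$$
\bar L:=\frac1n\sum_iL_i,\qquad \kappa:=\frac{\bar L}{\mu},\qquad \ell_i:=\frac{L_i}{n\mu},\qquad c_i:=\frac{G_i}{n\mu},
$$

and call $c$ the *profile* of the problem. Enlarging the $L_i$ if needed, we assume $\kappa\ge1$. We use $\|c\|_p=(\sum_ic_i^p)^{1/p}$ also for $p<1$.

**Importance sampling.** When examples are drawn independently, the variance of the gradient estimator is smallest for probabilities proportional to the gradient norms. Mixing in probabilities proportional to $L_i$ replaces $\max_iL_i$ by $\bar L$ (Zhao and Zhang, 2015; Needell et al., 2016). The resulting error after $K$ steps is of order $\|c\|_1^2/K$.

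**Random reshuffling.** Random Reshuffling (RR) visits every example once per pass, and its error decays as $1/K^2$. Sharp upper bounds were given by Mishchenko et al. (2020) and Liu and Zhou (2024). Recently, Liu (2026) proved a bound for smooth convex problems whose noise term is the smaller of those of RR and uniform SGD.

Lower bounds are due to Safran and Shamir (2020), Rajput et al. (2020), Yun et al. (2022) and Cha et al. (2023). The last of these also treats arbitrary permutations, such as those of GraB (Lu et al., 2022a), under a constant stepsize. In all of this work the examples are visited equally often.

**Importance resampling.** Mishchenko et al. (2021) introduced Proximal RR (ProxRR) and an importance sampling variant of it. They split $f_i$ into $\lceil L_i/\bar L\rceil$ copies and shuffle the copies uniformly, which replaces $\max_iL_i$ by $\bar L$ in the rate. Huang et al. (2021) use importance in a different way, to order the examples within a pass of a variance-reduced method.

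Once repetitions are allowed, a basic question arises. *How often, in what order and with what stepsizes should SGD visit each example, and what is the best error that any such choice can guarantee?* To our knowledge, this question has remained open.

## 2 Contributions

**The optimal rate.** Put $\varphi(m):=\min\{1/m,\kappa/m^2\}$. We show that an example visited $m_i$ times contributes $c_i^2\varphi(m_i)$ to the squared error. The optimal error with budget $K$ is

$$
\mathcal E_K(c)=\min_{m_1+\dots+m_n\le K}\ \sum_i c_i^2\varphi(m_i),
$$

up to absolute constants (Corollary 1). The result holds profile by profile, loses no logarithms, and includes budgets smaller than one pass over the data.

**The two-thirds law.** Suppose that example $i$ is visited $m_i$ times per unit of time, each time with weight $1/m_i$. Under independent sampling, its accumulated weight fluctuates with variance of order $1/m_i$. If the visits are evenly spaced, the variance is of order $1/m_i^2$. Minimizing $\sum_ic_i^2/m_i$ gives the classical rule $m_i\propto c_i$ (Neyman, 1934). Minimizing $\sum_ic_i^2/m_i^2$ gives $m_i\propto c_i^{2/3}$.

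**Example 1.** Let $c_i=i^{-3/2}$, let $n$ be large, and let $K$ be large enough in terms of $n$ and $\kappa$. Theorems 1 and 2 give the best worst-case error for each choice of frequencies, over all orders and stepsizes.

| Frequencies | $\sum_ic_i^2\varphi(m_i)$ | Best error in this example |
|---|---|---|
| uniform, as in RR | $\kappa n^2\lVert c\rVert_2^2/K^2$ | $\Theta(\kappa n^2/K^2)$ |
| proportional to $G_i$ | $\kappa n\lVert c\rVert_1^2/K^2$ | $\Theta(\kappa n/K^2)$ |
| proportional to $G_i^{2/3}$ | $\kappa\lVert c\rVert_{2/3}^2/K^2$ | $\Theta(\kappa\log^3n/K^2)$ |

**A method that attains the rate.** Spaced Resampling (Algorithm 1) spreads the visits of frequent examples evenly and samples the other examples independently. It keeps one running sum of gradients and handles any $\psi$ in Assumption 1.

**A lower bound for all schedules.** Our main technical result is Theorem 2. It constructs a single problem on which no choice of order, stepsizes, minibatch weights and proximal steps beats $\mathcal E_K$ by more than a constant factor.

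**Extensions.** The same error is attainable without knowing the $G_i$, at the cost of logarithmically many extra passes (Theorem 3). The two-thirds rule also improves ProxRR itself, while keeping one proximal step per epoch (Theorem 4).

**Scope.** The lower bound concerns SGD-type methods. It does not cover momentum, full gradients or variance reduction, for which Proposition 1 gives a weaker bound. The worst case is taken over all $L_i$ with a given mean, and the hard problem has dimension up to $2n+2$. We have not optimized constants, and we report no experiments.

## 3 Preliminaries

**Definition 1 (Schedule).** A *schedule with batch size $B$* starts at $x_0=\arg\min\psi$ and performs finitely many steps

$$
x_{k+1}=\operatorname{prox}_{\eta_k\psi}\Big(x_k-\sum_{i\in S_k}\gamma_{k,i}\nabla f_i(x_k)\Big), \tag{2}
$$

where $|S_k|\le B$ and $\eta_k,\gamma_{k,i}\ge0$. Here $\eta_k=0$ means that the proximal step is skipped. The *cost* of the schedule is $\sum_k|S_k|$. All choices may be random and may depend on the whole problem, including $x_*$.

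This definition includes proximal SGD under any sampling rule, ProxRR, Shuffle-Once, importance resampling and GraB, each with any stepsize rule.

**Definition 2 (Resampling variance).** For $c,m\in[0,\infty)^n$ and $K>0$, let

$$
\mathcal V_c(m):=\sum_ic_i^2\varphi(m_i),\qquad \mathcal E_K(c):=\min_{\|m\|_1\le K}\mathcal V_c(m).
$$

Here $\varphi(0)=\infty$, and terms with $c_i=0$ are omitted.

A near-optimal allocation is explicit. For $c\ne0$, define

$$
m_i^*(c,K):=\min\Big\{\frac{c_i}{\sqrt\lambda},\ \Big(\frac{\kappa c_i^2}{\lambda}\Big)^{1/3}\Big\}, \tag{3}
$$

where $\lambda>0$ is chosen so that $\sum_im_i^*=K$. Set $m^*(0,K)=0$. The two branches in (3) meet at $m_i^*=\kappa$.

**Lemma 1.** The following hold.

1. $c_i^2\varphi(m_i^*)=\lambda m_i^*$, and $\mathcal V_c(m^*)=\lambda K\le2\mathcal E_K$.
2. $\mathcal E_{\theta K}\le\theta^{-2}\mathcal E_K$ for $0<\theta\le1$.
3. $\kappa\|c\|_1^2/K^2\le\mathcal E_K\le\|c\|_1^2/K$ for $K\ge\kappa$.
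4. $\Psi\le\mathcal E_K\le4\Psi$, where
$$
\Psi:=\min_{H\subseteq[n]}\Big\{\frac{\kappa\|c_H\|_{2/3}^2}{K^2}+\frac{\|c_{[n]\setminus H}\|_1^2}{K}\Big\}.
$$

The supplementary material contains the proof of this lemma and of every later result.

## 4 Theory for Spaced Resampling

Define

$$
X(v):=\arg\min_x\{\psi(x)+\langle v,x\rangle\}.
$$

If $\psi=\psi_0+\frac\mu2\|\cdot\|^2$, then $X(v)=\operatorname{prox}_{\psi_0/\mu}(-v/\mu)$.

> **Algorithm 1: Spaced Resampling**
>
> **Input:** number of epochs $T$ and rates $m_{t,i}>0$. Set $v_0=0$.
>
> For $t=0,\dots,T-1$, writing $m_i=m_{t,i}$:
>
> 1. Call $i$ *frequent* if $m_i\ge\kappa$. For each frequent $i$, round $m_i$ up to an integer, cut $[0,1]$ into $m_i$ equal cells, and draw one uniform visit time in each cell.
> 2. For each remaining (*rare*) $i$, draw visit times from a Poisson process of intensity $m_i$ on $[0,1]$. All draws in steps 1 and 2 are independent.
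> 3. Set $z=v_t$. For each visit $(\tau,i)$, in increasing order of $\tau$, do
> $$x=X\Big(\frac z{1+\tau}\Big),\qquad z\leftarrow z+\frac{\nabla f_i(x)}{nm_i}.$$
> 4. Set $v_{t+1}=z/2$.
>
> **Output:** $\hat x=X(v_T)$.

Step 1 is stratified sampling (Haber, 1966). Step 3 treats the regularizer as in regularized dual averaging (Xiao, 2010). The idea that low-discrepancy example selection speeds up SGD appears in Lu et al. (2022b).

For $\psi=\frac\mu2\|\cdot\|^2$, consecutive visits at times $\tau<\tau'$ are related by

$$
x'=\frac{1+\tau}{1+\tau'}\Big(x-\frac{\nabla f_i(x)}{\mu nm_i(1+\tau)}\Big).
$$

An epoch boundary only changes the shrinking factor. In this case Algorithm 1 is ordinary SGD with weight decay, and it is a schedule with batch size one.

**Theorem 1.** Fix $m\in[0,\infty)^n$ and run Algorithm 1 with rates

$$
m_{t,i}=(3/4)^{T-1-t}m_i+4\ell_i .
$$

Then example $i$ is visited at most $8(m_i+\ell_iT)$ times in expectation, and

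$$
\mathbb E\|\hat x-x_*\|^2\le2^{-T}\|c\|_1^2+9\,\mathcal V_c(m).
$$

In particular, let $K\ge\max\{2,32\kappa\log_2K\}$, and take $m=m^*(c,K/16)$ and $T=\lfloor K/(16\kappa)\rfloor$. Then the expected cost is at most $K$, and $\mathbb E\|\hat x-x_*\|^2=O(\mathcal E_K(c))$.

**Comparison with importance sampling and RR.** By Lemma 1, the error is at most a constant times

$$
\min\Big\{\frac{\|c\|_1^2}K,\ \frac{\kappa\|c\|_{2/3}^2}{K^2}\Big\}.
$$

The first term is the guarantee of independent importance sampling. The second is never larger than the RR term in Example 1, because $\|c\|_{2/3}\le\sqrt n\|c\|_1\le n\|c\|_2$.

**Less than one pass.** The error can be much smaller than both terms. Let $c_i=i^{-a}$ for a fixed $a\in(1,3/2)$. Taking $H$ to be the first $\min\{n,\lceil K/\kappa\rceil\}$ indices in Lemma 1 gives

$$
\mathcal E_K=O\big(\kappa^{2a-2}K^{1-2a}\big),\qquad K\ge\kappa, \tag{4}
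$$

uniformly in $n$. So SGD beats the $1/K$ rate long before it has seen all the data.

## 5 Theory for arbitrary schedules

In this section, $c_1\ge\dots\ge c_n>0$ and $\psi=\frac\mu2\|\cdot\|^2$. Some limit on the batch size is necessary, since $B=n$ allows proximal gradient descent.

**Assumption 2.** $c_1+\dots+c_B\le\frac12\|c\|_1$.

For $B=1$, this says that no example outweighs all the others together. For a flat profile, it says that $B\le n/2$.

**Theorem 2.** Fix $\kappa\ge1$, and let $c$ and $B$ satisfy Assumption 2. Let $\hat x$ be the last iterate of a schedule with batch size $B$. In each case below there is one problem with profile $c$, condition number $\kappa$ and dimension at most $2n+2$ on which the bound holds for all the stated schedules.

1. For an integer $K\ge B\kappa$, every schedule of expected cost at most $K$ satisfies
$$
\mathbb E\|\hat x-x_*\|^2=\Omega(\mathcal E_K(c)).
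$$
2. For given $k_1,\dots,k_n\ge1$, every schedule that visits each example $i$ at most $k_i$ times in expectation satisfies
$$
\mathbb E\|\hat x-x_*\|^2=\Omega\Big(\min\Big\{\sum_{i>B}c_i^2\varphi(k_i),\ \frac{\|c\|_1^2}{B\kappa}\Big\}\Big).
$$

The constants are absolute. If $\kappa\ge8$ and every step satisfies $\sum_{i\in S_k}\gamma_{k,i}L_i\le2$, then both bounds also hold when $\hat x$ is any convex combination of the iterates.

Theorems 1 and 2 together answer the question of Section 1.

**Corollary 1.** Let Assumption 2 hold, and let $K\ge\max\{2,B\kappa,32\kappa\log_2K\}$ be an integer. The best worst-case value of $\mathbb E\|\hat x-x_*\|^2$ over schedules with batch size $B$ and expected cost at most $K$ is $\Theta(\mathcal E_K(c))$. Algorithm 1 attains it with batch size one.

**Idea of the proof.** The hard problem has one coordinate per example that records how far the example lags behind its due weight. A further coordinate is pushed upward whenever the norm of these lags exceeds its current value. No gradient step pushes it down, and weight decay removes it only by removing the same fraction of the progress made.

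Rajput et al. (2020) used a jump in the Hessian in a similar way, to turn the fluctuations of RR into a drift. An arbitrary schedule offers no randomness to exploit. We instead test the lags against functions that vanish at the visit times, and we show separately that long steps cannot avoid this test.

**Comparison with variance reduction.** For rarely visited examples, a simpler argument applies to a much larger class of methods. It is a weighted form of the sparsity bound in Jaggi (2013).

**Proposition 1.** There is a problem with profile $c$ and linear losses with the following property. For every $S\subseteq[n]$, every point $x$ in the span of $\{\nabla f_i:i\in S\}$ satisfies

$$
\|x-x_*\|^2\ge\frac{\big(\sum_{i\notin S}c_i\big)^2}{2(|S|+1)} .
$$

For $c_i=i^{-a}$ and $n\ge2K$, this gives $\Omega(K^{1-2a})$ after $K$ evaluations. Hence the exponent of $K$ in (4) is optimal among all methods whose output lies in the span of the observed gradients. This includes accelerated and variance-reduced methods.

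## 6 Extensions

**Unknown gradient norms.** The norms $\|\nabla f_i(x_*)\|$ are rarely known in advance, but they can be estimated from the preceding epoch. Start with

$$
\hat c_{0,i}=\|\nabla f_i(X(0))\|/(n\mu).
$$

During each epoch $t\le T-2$, form the next estimates as follows.

- If $i$ is frequent, let $\hat c_{t+1,i}$ be the root mean square of $\|\nabla f_i(x)\|/(n\mu)$ over its visits.
- If $i$ is rare, let $\hat c_{t+1,i}=\|\nabla f_i(x)\|/(n\mu)$, where $x=X(z/(1+\tau))$ is taken at an independent uniform time $\tau$. This costs one extra evaluation and does not change $z$.

**Theorem 3.** Let $c_i=\|\nabla f_i(x_*)\|/(n\mu)$ be the true profile, and fix $K>0$. Run Algorithm 1 with

$$
m_{t,i}=m_i^*\big(\hat c_t,\ (3/4)^{T-1-t}K+80\kappa\big)+80\ell_i .
$$

The expected number of gradient evaluations is at most $8K+(320\kappa+n)T$, and

$$
\mathbb E\|\hat x-x_*\|^2\le2^{1-T}\kappa\|c\|_1^2+72\,\mathcal E_K(c).
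$$

Take $T=\lceil2\log_2K\rceil$. Once $K\ge\max\{2,(n+\kappa)\log_2K\}$, the cost is $O(K)$ and the error is $O(\mathcal E_K(c))$. In this range, not knowing the profile costs only a constant factor.

**One proximal step per epoch.** Algorithm 1 evaluates $X$ at every visit. When that is expensive, one can keep the structure of ProxRR and change only its sampling. For $G\ne0$, let

$$
n_i:=\Big\lceil\frac{L_i}{\bar L}+\frac{nG_i^{2/3}}{\sum_jG_j^{2/3}}\Big\rceil,\qquad\text{so that}\qquad\sum_in_i\le3n .
$$

In each epoch, draw $n_i$ stratified visit times for every $i$, one in each of $n_i$ equal cells of $[0,1]$. In order of time, apply $x\leftarrow x-\frac{\gamma}{n_i}\nabla f_i(x)$. Finish the epoch with $x\leftarrow\operatorname{prox}_{\gamma n\psi}(x)$.

**Theorem 4.** For $0<\gamma\le1/\bar L$ and any $x_0$, the point $x_T$ reached after $T$ epochs satisfies

$$
\mathbb E\|x_T-x_*\|^2\le(1+2\gamma\mu n)^{-T}\|x_0-x_*\|^2+\gamma^2\kappa\Big(n^2\|\nabla f(x_*)\|^2+\frac{\|G\|_{2/3}^2}{n^2}\Big).
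$$

The ProxRR bound of Mishchenko et al. (2021) has $\sum_i\|\nabla f_i(x_*)-\nabla f(x_*)\|^2$ in place of $\|G\|_{2/3}^2/n^2$. Li (2026) showed that the term in $\nabla f(x_*)$ cannot be removed for ProxRR with a constant stepsize. Theorem 1 has no such term in its noise bound.

## 7 Federated learning

Let $f_i$ be the loss of client $i$, so that $G_i$ measures how much this client disagrees with the global solution. In each round, the server collects gradients from at most $B$ stateless clients and combines them with nonnegative weights. This is a schedule, and its cost is the number of uploads.

Chen et al. (2022) showed that, for independent participation, the variance of a single round is minimized by probabilities proportional to the update norms, capped at one. Over a whole run the optimal rule is different. Under the assumptions of Corollary 1, the optimal worst-case number of uploads needed to reach squared error $\varepsilon$ is

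$$
\Theta\Big(\frac{\sqrt\kappa\,\|G\|_{2/3}}{n\mu\sqrt\varepsilon}\Big)\qquad\text{as }\varepsilon\to0 .
$$

It is attained by contacting client $i$ at stratified times, with frequency asymptotically proportional to $G_i^{2/3}$. We do not know the optimal rule when clients also take local steps.

# Supplementary Material

## A Basic notions and preliminaries

Except in Appendix F, we divide $P$ by $\mu$. The problem becomes $\min\sum_iF_i+\psi$, where $F_i=f_i/(n\mu)$ is $\ell_i$-smooth, $\sum_i\ell_i=\kappa$, and $\psi$ is $1$-strongly convex. Put

$$
g_i:=\nabla F_i(x_*),\qquad v_*:=\sum_ig_i .
$$

Then $\|g_i\|\le c_i$ and $x_*=X(v_*)$. After dividing $z$ and $v_t$ by $\mu$, a visit in Algorithm 1 adds $\nabla F_i(x)/m_i$ to $z$.

Let $d=\nabla F_i(x)-g_i$. Convexity and smoothness give $\langle d,x-x_*\rangle\ge\|d\|^2/\ell_i$. Young's inequality then gives, for every $\tilde x$,

$$
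\langle d,\tilde x-x_*\rangle\ge\frac{\|d\|^2}{2\ell_i}-\frac{\ell_i}2\|x-\tilde x\|^2. \tag{5}
$$

The conjugate $\psi^*$ is $1$-smooth, so $X(v)=\nabla\psi^*(-v)$ is $1$-Lipschitz. Define

$$
\Lambda(w):=\psi^*(-v_*-w)-\psi^*(-v_*)+\langle x_*,w\rangle .
$$

This function is convex and $1$-smooth, with $\nabla\Lambda(w)=x_*-X(v_*+w)$ and minimum $\Lambda(0)=0$. Hence

$$
\|X(v_*+w)-x_*\|^2\le2\Lambda(w)\le\|w\|^2. \tag{6}
$$

## B Proof of Lemma 1

For part 1, the function $c_i^2\varphi(m)/m=\min\{c_i^2/m^2,\kappa c_i^2/m^3\}$ is decreasing and equals $\lambda$ at $m=m_i^*$. Thus $\mathcal V_c(m^*)=\lambda K$.

Now take any $m$ with $\|m\|_1\le K$, and put $r_i=m_i/m_i^*$ for $c_i>0$. We have $\varphi(rm)\ge\varphi(m)/(r+r^2)$, and $1/(r+r^2)$ is convex and decreasing. Jensen's inequality with weights $m_i^*/K$ gives

$$
\mathcal V_c(m)\ge\lambda\sum_i\frac{m_i^*}{r_i+r_i^2}\ge\frac{\lambda K}2 .
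$$

Part 2 follows from $\varphi(\theta m)\le\theta^{-2}\varphi(m)$.

By Hölder's inequality, under the constraint $\|m\|_1\le K$,

$$
\min\sum_i\frac{c_i^2}{m_i}=\frac{\|c\|_1^2}K,\qquad \min\sum_i\frac{c_i^2}{m_i^2}=\frac{\|c\|_{2/3}^2}{K^2}.
$$

Part 3 follows because $\kappa/(Km)\le\varphi(m)\le1/m$ whenever $m,\kappa\le K$. For the lower bound in part 4, apply these identities to $H=\{i:m_i\ge\kappa\}$ and its complement. For the upper bound, give budget $K/2$ to each of $H$ and its complement. ∎

## C Main convergence proofs

### C.1 A lemma for spaced visits

Fix one epoch, with rates $m_i$ taken after rounding. Let $H$ be the set of stratified examples, and let $\nu_j(\tau)$ count the visits of $j$ up to time $\tau$. Define the *lag*

$$
r(\tau):=\sum_{j\in H}\Big(\frac{\nu_j(\tau)}{m_j}-\tau\Big)g_j .
$$

It satisfies $r(0)=r(1)=0$.

**Lemma 2.** For every example $i$,

$$
\mathbb E\ \frac1{m_i}\sum_{\text{visits }\tau\text{ of }i}\|r(\tau-)\|^2\le\frac13\sum_{j\in H}\frac{\|g_j\|^2}{m_j^2}.
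$$

*Proof.* Condition on the visit times of $i$ and fix one of them, $\tau$. For $j\ne i$, let $\theta_j\in[0,1]$ be the relative position of $\tau$ in the current cell of $j$. The coefficient of $g_j$ is $(\mathrm{Bernoulli}(\theta_j)-\theta_j)/m_j$. These coefficients are independent and centered, with variance at most $1/(4m_j^2)$. In particular, all cross terms vanish.

If $i\in H$, its own coefficient is $-\theta_i/m_i$. Unconditionally $\theta_i$ is uniform, so this coefficient has second moment $1/(3m_i^2)$. Finally, the expected number of visits of $i$ is $m_i$. ∎

### C.2 One epoch

Let $\Lambda_t:=\Lambda(v_t-v_*)$, and define

$$
Q_t:=\sum_{\text{visits }(\tau,i)\text{ in epoch }t}\frac{\|\nabla F_i(x)-g_i\|^2}{\ell_im_i}.
$$

**Lemma 3.** Suppose that $m_i\ge4\ell_i$ for all $i$. Conditionally on the start of epoch $t$,

$$
2\,\mathbb E\Lambda_{t+1}+\tfrac14\,\mathbb EQ_t\le\Lambda_t+\sum_i\|g_i\|^2\varphi(m_i).
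$$

Since $\varphi$ is decreasing, the unrounded rates may be used on the right.

*Proof.* We subtract the lag from the state, in the spirit of the limit points of Mishchenko et al. (2020). Put

$$
w(\tau)=z(\tau)-(1+\tau)v_*-r(\tau),\qquad \tilde x=X\Big(v_*+\frac w{1+\tau}\Big),\qquad \Phi=(1+\tau)\Lambda\Big(\frac w{1+\tau}\Big).
$$

Then $\Phi(0)=\Lambda_t$ and $\Phi(1)=2\Lambda_{t+1}$. The point $x=X(z/(1+\tau))$ satisfies $\|x-\tilde x\|\le\|r\|$.

As a function of $w$, $\Phi$ is $1$-smooth with gradient $x_*-\tilde x$. Its partial derivative in $\tau$ is $\Lambda(q)-\langle\nabla\Lambda(q),q\rangle$ at $q=w/(1+\tau)$. By convexity, this is at most $\Lambda(0)=0$.

Between visits we have $\dot w=-\sum_{i\notin H}g_i$. Therefore

$$
\dot\Phi\le\sum_{i\notin H}\langle\tilde x-x_*,g_i\rangle . \tag{7}
$$

At a visit of $i$, write $d=\nabla F_i(x)-g_i$. The vector $w$ jumps by $d/m_i$ if $i\in H$, and by $(d+g_i)/m_i$ otherwise. Using smoothness, then (5) and $m_i\ge4\ell_i$, we get

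$$
\begin{aligned}
\Delta\Phi&\le-\frac{\langle\tilde x-x_*,d\rangle}{m_i}+\frac{\|d\|^2}{m_i^2}+\mathbf 1_{i\notin H}\Big(\frac{\|g_i\|^2}{m_i^2}-\frac{\langle\tilde x-x_*,g_i\rangle}{m_i}\Big)\\
&\le-\frac{\|d\|^2}{4\ell_im_i}+\frac{\ell_i\|r\|^2}{2m_i}+\mathbf 1_{i\notin H}\Big(\frac{\|g_i\|^2}{m_i^2}-\frac{\langle\tilde x-x_*,g_i\rangle}{m_i}\Big).
\end{aligned}\tag{8}
$$

All quantities on the right are taken just before the visit.

For a rare example $i$ and a predictable integrable process $Z$, the Poisson compensation formula states that

$$
\mathbb E\ \frac1{m_i}\sum_{\text{visits }\tau\text{ of }i}Z(\tau)=\mathbb E\int_0^1Z(\tau)\,d\tau . \tag{9}
$$

Here the filtration contains all stratified times and the past of the Poisson processes. Our processes are integrable: $\|z\|$ grows at most geometrically in the number of visits, and that number has all exponential moments.

Integrate (7), sum (8) and take expectations. By (9), the terms $\langle\tilde x-x_*,g_i\rangle$ cancel. Lemma 2 and $\sum_i\ell_i=\kappa$ then give

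$$
2\,\mathbb E\Lambda_{t+1}-\Lambda_t\le-\frac14\mathbb EQ_t+\frac\kappa6\sum_{i\in H}\frac{\|g_i\|^2}{m_i^2}+\sum_{i\notin H}\frac{\|g_i\|^2}{m_i}.
$$

It remains to note that $\varphi(m_i)=\kappa/m_i^2$ on $H$ and $\varphi(m_i)=1/m_i$ off $H$. ∎

### C.3 Proof of Theorem 1

In epoch $t=T-1-j$, the last term in Lemma 3 is at most $(16/9)^j\mathcal V_c(m)$. By (6), $2\Lambda_0\le\|v_*\|^2\le\|c\|_1^2$. Unrolling the recursion gives

$$
\mathbb E\|\hat x-x_*\|^2\le2\,\mathbb E\Lambda_T\le2^{-T}\|c\|_1^2+\sum_{j\ge0}(8/9)^j\,\mathcal V_c(m),
$$

which is the stated bound. The rates of example $i$ sum to at most $4m_i+4\ell_iT$. Rounding at most doubles them, because only rates of at least $\kappa\ge1$ are rounded.

For the tuned parameters, the expected cost is at most $K/2+8\kappa T\le K$. Lemma 1 gives $\mathcal V_c(m)\le512\,\mathcal E_K$. Since $T\ge2\log_2K-1$, it also gives $2^{-T}\|c\|_1^2\le2\|c\|_1^2/K^2\le2\mathcal E_K$. ∎

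## D Proofs of the lower bounds

Here $\psi=\frac12\|\cdot\|^2$. After rescaling the stepsizes, every realization of a schedule has the form

$$
x_0=0,\qquad x_{k+1}=\alpha_k\Big(x_k-\sum_{i\in S_k}\gamma_{k,i}\nabla F_i(x_k)\Big),\qquad\alpha_k\in(0,1].
$$

We call such a realization a *run*. Multiplying the last iterate by a number in $(0,1]$ gives the last iterate of another run with the same visits.

### D.1 Proof of Proposition 1

In $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, take $F_i(x)=-c_i\langle e_0+e_i,x\rangle/\sqrt2$. Then $x_*=\sum_ic_i(e_0+e_i)/\sqrt2$.

The vector $e_0-\sum_{i\in S}e_i$ has squared norm $|S|+1$ and is orthogonal to the gradients indexed by $S$. Its inner product with $x_*$ is $\sum_{i\notin S}c_i/\sqrt2$. The claim follows from the Cauchy–Schwarz inequality. ∎

### D.2 The hard problem

Put $C=\|c\|_1$ and $D=C/\sqrt B$. The construction depends on a nonempty set $I\subseteq\{B+1,\dots,n\}$ and on numbers $m_i\ge1$ for $i\in I$. Since $c_{B+1}\le C/B$, we have $\|c_I\|_2\le D$.

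Let $\rho_i=\min\{\kappa,m_i\}$ for $i\in I$ and $\rho_i=1$ otherwise. Define

$$
M=\operatorname{diag}(\rho_i),\qquad E_i=c_i^2\varphi(m_i)=\frac{\rho_ic_i^2}{m_i^2}\quad(i\in I),\qquad E=\sum_{i\in I}E_i .
$$

The variable is $x=(s,b,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^n$. Write $\|y\|_M^2=\langle y,My\rangle$ and

$$
N(u,y)=\big(\kappa\|u\|^2+\|y\|_M^2\big)^{1/2}\ge\|(u,y)\| .
$$

Let $h(x)$ be half the squared distance from $(b,\sqrt\kappa\,u,M^{1/2}y)$ to the second-order cone $\{(b,q):\|q\|\le b\}$. The function $h$ is nonnegative, convex and $\kappa$-smooth. Its gradient is positively homogeneous of degree one. For $b\ge0$, the formula for the projection onto this cone gives

$$
\nabla h(x)=\frac{(N-b)_+}2\Big(0,\,-1,\,\frac{\kappa u}N,\,\frac{My}N\Big), \tag{10}
$$

where the quotients are read as zero if $N=0$.

The losses are

$$
F_i(x)=\frac{c_i}C\,h(x)-c_i\Big(s+\Big\langle e_i-\frac cC,\ u+y\Big\rangle\Big).
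$$

They are convex, with smoothness constants $\ell_i=\kappa c_i/C$ that sum to $\kappa$. Since $\sum_iF_i=h-Cs$, the solution is $x_*=(C,0,0,0)$.

Since $\|e_i-c/C\|^2\le2$, we have $\|\nabla F_i(x_*)\|\le\sqrt5\,c_i$. Applying the construction to $c/\sqrt5$ gives profile $c$ and divides all squared-error bounds by $5$. We ignore this factor below.

Call a run *admissible* if its visit counts $\nu_i$ satisfy

$$
\sum_{i\in I}E_i\,\frac{\nu_i}{m_i}\le\frac E{32}. \tag{11}
$$

Finally, set

$$
\delta_0:=\frac1{15000}\min\big\{\sqrt E,\ D/\sqrt\kappa\big\}.
$$

### D.3 The key lemma

**Lemma 4.** If the last iterate $(s,b,u,y)$ of an admissible run has $s\ge C/8$, then $\delta:=\|(b,u,y)\|\ge\delta_0$.

*Proof.* Put $p=s/C$. If $p>1$, divide the last iterate by $p$, which only decreases $\delta$. So we may assume $1/8\le p\le1$.

**Step 1: removing the weight decay.** Let the run have $R$ steps. Put $A_k=\prod_{j=k}^{R-1}\alpha_j\le1$ and write $A_kx_k=(s_k,b_k,u_k,y_k)$. Let $N_k=N(u_k,y_k)$.

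Define $w_k\in\mathbb R^n$ by $w_{k,i}=A_k\gamma_{k,i}c_i$ on $S_k$, and zero elsewhere. Set

$$
\omega_k=\frac{\|w_k\|_1}C,\qquad \sigma_k=w_k-\omega_kc,\qquad \beta_k=\frac{\omega_k}{2A_k}(N_k-b_k)_+ .
$$

By (10), homogeneity and induction, we have $b_k\ge0$ and

$$
\begin{aligned}
s_{k+1}&=s_k+C\omega_k, & b_{k+1}&=b_k+\beta_k,\\
u_{k+1}&=u_k+\sigma_k-\beta_k\frac{\kappa u_k}{N_k},\qquad & y_{k+1}&=y_k+\sigma_k-\beta_k\frac{My_k}{N_k}.
\end{aligned}\tag{12}
$$

We regard $\omega_k$ as the *duration* of step $k$ and put $t_k=\sum_{j<k}\omega_j$, so that $t_R=p$. Since $A_k\le1$ and $b_k\le b$, we have $\omega_kN_k\le2\beta_k+\omega_kb$. Summing over $k$ gives

$$
\sum_k\beta_k=b\le\delta,\qquad \sum_k\omega_kN_k\le3b\le3\delta . \tag{13}
$$

**Step 2: bounding the total duration of long steps.** Call step $k$ *long* if

$$
\omega_k\ge\bar\omega:=\frac{\sqrt E}{4\sqrt\kappa\,D}.
$$

Let $W$ be the total duration of the long steps. We claim that

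$$
W\le\frac{864\,\delta}{\sqrt E}+\frac{8\sqrt\kappa\,\delta}D . \tag{14}
$$

Let $|v|_B$ be the sum of the $B$ largest absolute entries of $v$. This is a norm, and $|v|_B\le\sqrt B\|v\|$. By Assumption 2, the entries of $\sigma_k$ on $S_k$ sum to at least $C\omega_k/2$. Hence

$$
\frac{C\omega_k}2\le|\sigma_k|_B\le2C\omega_k,\qquad \Big|\beta_k\frac{\kappa u_k}{N_k}\Big|_B\le\sqrt{B\kappa}\,\beta_k .
$$

Put $\theta=C\bar\omega/8=\sqrt{BE/\kappa}\,/32$. Call step $k$ *outer* if $|u_k|_B>\theta$, and *inner* otherwise. An outer step has $N_k>\sqrt E/32$. By (13), the outer steps have total duration

$$
W_{\rm out}\le96\,\delta/\sqrt E .
$$

Consider $\chi_k=(|u_k|_B-\theta)_+$. By (12), the increment $\chi_{k+1}-\chi_k$ is at least

- $0$ for every inner step, since then $\chi_k=0$;
- $C\omega_k/2-2\theta-\sqrt{B\kappa}\,\beta_k\ge C\omega_k/4-\sqrt{B\kappa}\,\beta_k$ for a long inner step;
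- $-2C\omega_k-\sqrt{B\kappa}\,\beta_k$ for an outer step.

Also $\chi_0=0$ and $\chi_R\le\sqrt B\,\delta$. Let $W_{\rm in}$ be the total duration of the long inner steps. Summing the increments gives

$$
\frac C4W_{\rm in}\le2CW_{\rm out}+2\sqrt{B\kappa}\,\delta .
$$

Thus $W\le W_{\rm in}+W_{\rm out}\le9W_{\rm out}+8\sqrt\kappa\,\delta/D$, which proves (14).

**Step 3: a test function.** For $i\in I$, let $V_i=\{t_{k+1}:i\in S_k\}$ and define

$$
\zeta_i(t)=\min\{1,\ m_i\operatorname{dist}(t,V_i)\},\qquad \xi_i(t)=\frac{E_i}{c_i}\,\zeta_i(t).
$$

Take $\zeta_i=1$ if $V_i$ is empty, and set $\xi_i=0$ for $i\notin I$. Each $\zeta_i$ is $m_i$-Lipschitz, and $1\le\rho_i\le m_i$ on $I$. Therefore

$$
\|\xi(t)-\xi(t')\|_{M^{-1}}\le\sqrt E\,|t-t'|,\qquad \|\xi(t)\|\le\|\xi(t)\|_M\le\sqrt E . \tag{15}
$$

Let $q(t)=\langle\xi(t),c\rangle=\sum_{i\in I}E_i\zeta_i(t)$, which lies in $[0,E]$. By (15) and $\|c_I\|_M\le\sqrt\kappa D$, the function $q$ is $\sqrt{E\kappa}\,D$-Lipschitz.

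Each visit of $i$ removes from $\zeta_i$ at most a triangle of area $1/m_i$. By (11) and $p\ge1/8$,

$$
\int_0^pq(t)\,dt\ge pE-\frac E{32}\ge\frac34\,pE . \tag{16}
$$

**Step 4: summation by parts.** Write $\xi^k=\xi(t_k)$. The vector $\xi^{k+1}$ vanishes on $S_k$, so $\langle\xi^{k+1},w_k\rangle=0$. The recursion for $y$ in (12) now gives

$$
\omega_kq(t_{k+1})=\langle\xi^{k+1}-\xi^k,y_k\rangle+\langle\xi^k,y_k\rangle-\langle\xi^{k+1},y_{k+1}\rangle-\beta_k\frac{\langle\xi^{k+1},My_k\rangle}{N_k}.
$$

Sum over $k$, using $y_0=0$, (13) and (15):

$$
\sum_k\omega_kq(t_{k+1})\le\sqrt E\Big(\sum_k\omega_kN_k+\|y\|+\sum_k\beta_k\Big)\le5\sqrt E\,\delta .
$$

If step $k$ is not long, the Lipschitz bound gives $q\le q(t_{k+1})+E/4$ on $[t_k,t_{k+1}]$. On a long step we use $q\le E$. Consequently,

$$
\int_0^pq(t)\,dt\le5\sqrt E\,\delta+\frac{pE}4+EW .
$$

Combining this with (14) and (16), we obtain

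$$
\frac1{16}\le\frac p2\le\frac{869\,\delta}{\sqrt E}+\frac{8\sqrt\kappa\,\delta}D .
$$

Since $16\cdot877<15000$, it follows that $\delta\ge\delta_0$. ∎

### D.4 Last iterates and averages

**Lemma 5.** For an admissible run, each output allowed in Theorem 2 satisfies $\|\hat x-x_*\|\ge\delta_0/50$.

*Proof.* Note that $\delta_0\le C/15000$. For the last iterate, either Lemma 4 applies or $|s-C|>7C/8$. Both cases give the claim.

For convex combinations, the stepsize condition gives $\omega_k\le2/\kappa\le1/4$. We show that every iterate satisfies

$$
b\ge\frac{2\delta_0}{25}\Big(\frac sC-\frac12\Big). \tag{17}
$$

This is clear if $s\le C/2$, since $b\ge0$. Otherwise, stop the run at this iterate and shrink it so that $p=1/2$. Apply Step 1 to the resulting run, and let $b'$ be its final $b$-coordinate.

No duration exceeds $1/4$, so the steps with $t_k\ge1/8$ have total duration at least $1/8$. By (13), one of them has $N_k\le24b'$. The point $A_kx_k$ is itself the last iterate of an admissible run, and $s_k\ge C/8$. Lemma 4 therefore gives

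$$
\delta_0\le b_k+N_k\le25b' .
$$

Undoing the shrinking gives $b\ge2\delta_0s/(25C)$, which implies (17).

Inequality (17) is linear, so it also holds for convex combinations of the iterates. Such a combination has either $s\le3C/4$ or $b\ge\delta_0/50$. ∎

### D.5 Proof of Theorem 2

**Part 2.** Take $I=\{B+1,\dots,n\}$ and $m_i=64k_i$. The expectation of the left side of (11) is at most $E/64$. By Markov's inequality, the run is admissible with probability at least $1/2$. Since $E\ge64^{-2}\sum_{i>B}c_i^2\varphi(k_i)$, Lemma 5 gives the claim.

**Part 1.** First consider runs of cost at most $K$. Let $m=m^*(c,68K)$, and let $\lambda$ be its parameter in (3). By Lemma 1,

$$
\mathcal E_K\le68^3\lambda K . \tag{18}
$$

By (3), the ratio $m_i/c_i$ is nondecreasing in $i$. Assumption 2 therefore implies $\sum_{i>B}m_i\ge\sum_{i\le B}m_i$, so $\sum_{i>B}m_i\ge34K$. Let $I=\{i>B:m_i\ge1\}$.

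*Case 1: $\sum_{i\in I}m_i\ge32K$.* Use the problem of Appendix D.2. Here $E_i=\lambda m_i$, so $E\ge32\lambda K$ and the left side of (11) is at most $\lambda K$. Thus every run is admissible. Moreover, $K\ge B\kappa$ gives $D^2/\kappa\ge C^2/K\ge\mathcal E_K$. Lemma 5 and (18) give squared error $\Omega(\mathcal E_K)$.

*Case 2: $\sum_{i\in I}m_i<32K$.* The values $m_i$ below $1$ then sum to more than $2K$, and for these indices $c_i=\sqrt\lambda\,m_i$. The set $S$ of visited examples has at most $K$ elements, so $\sum_{i\notin S}c_i\ge\sqrt\lambda K$. On the problem of Proposition 1, all iterates lie in the span of the visited gradients. The squared error is therefore at least $\lambda K/4$, which is $\Omega(\mathcal E_K)$ by (18).

The choice of problem depends only on $(c,\kappa,B,K)$. Finally, a schedule of expected cost at most $K$ has cost at most $2K$ with probability at least $1/2$. Apply the preceding argument with $2K$ in place of $K$, and use $\mathcal E_{2K}\ge\mathcal E_K/4$. ∎

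## E Proof of Theorem 3 for unknown gradient norms

Here $c_i=\|g_i\|$. Let

$$
\Delta_t=\sum_i\frac{(\hat c_{t,i}-c_i)^2}{\ell_i}.
$$

By smoothness and (6), $\Delta_0\le\kappa\|c\|_1^2$.

For a frequent example, the triangle inequality in $\ell_2$ gives

$$
(\hat c_{t+1,i}-c_i)^2\le\frac1{m_i}\sum_{\text{visits of }i}\|\nabla F_i(x)-g_i\|^2 .
$$

For a rare example, the same inequality holds in expectation by (9). Hence $\mathbb E\Delta_{t+1}\le\mathbb EQ_t$. We set $\Delta_T=0$.

Let $K_t=(3/4)^{T-1-t}K$. We use $c_i^2\le2\hat c_{t,i}^2+2(\hat c_{t,i}-c_i)^2$, the bound $\varphi(m_{t,i})\le1/(80\ell_i)$, and Lemma 1. These give

$$
\mathcal V_c(m_t)\le4\,\mathcal E_{K_t+80\kappa}(\hat c_t)+\frac{\Delta_t}{40}.
$$

Let $m'$ attain $\mathcal E_{K_t}(c)$. The allocation $m'+80\ell$ has budget at most $K_t+80\kappa$. Exchanging the roles of $c$ and $\hat c_t$ in the same estimate gives

$$
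\mathcal E_{K_t+80\kappa}(\hat c_t)\le2\,\mathcal E_{K_t}(c)+\frac{\Delta_t}{40}.
$$

Thus $\mathcal V_c(m_t)\le8\mathcal E_{K_t}(c)+\Delta_t/8$. The rates are fixed before each epoch starts, so Lemma 3 applies and yields

$$
2\,\mathbb E\Big[\Lambda_{t+1}+\frac{\Delta_{t+1}}8\Big]\le\mathbb E\Big[\Lambda_t+\frac{\Delta_t}8\Big]+8\,(16/9)^{T-1-t}\,\mathcal E_K(c).
$$

Unrolling this recursion, with $\Lambda_0+\Delta_0/8\le\kappa\|c\|_1^2$, and using (6) proves the error bound.

Epoch $t$ has at most $2(K_t+160\kappa)$ visits in expectation, and $\sum_tK_t\le4K$. The estimates need at most $nT$ further evaluations. This proves the cost bound. ∎

## F Proof of Theorem 4 for one proximal step per epoch

We return to the normalization of (1). Following Mishchenko et al. (2021), we compare the iterate within an epoch to the reference point

$$
y(\tau)=x_*-\gamma\sum_i\frac{\nu_i(\tau)}{n_i}\nabla f_i(x_*)=x_*-\gamma\big(\tau n\nabla f(x_*)+r(\tau)\big).
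$$

Here $r$ is the lag of Appendix C.1, with $H=[n]$, $m_i=n_i$ and $g_i=\nabla f_i(x_*)$.

At a visit of $i$, put $\eta=\gamma/n_i\le1/L_i$ and $d=\nabla f_i(x)-\nabla f_i(x_*)$. The difference $x-y$ changes by $-\eta d$. Inequality (5) for $f_i$, with $\tilde x=x-y+x_*$, gives

$$
\|x-y-\eta d\|^2\le\|x-y\|^2+\eta L_i\|y-x_*\|^2 .
$$

The choice of $n_i$ gives $\sum_iG_i^2/n_i^2\le\|G\|_{2/3}^2/n^2$. Put

$$
\Sigma=n^2\|\nabla f(x_*)\|^2+\frac{\|G\|_{2/3}^2}{n^2}.
$$

By Lemma 2, the average of $\|y-x_*\|^2$ over the visits of any one example has expectation at most $2\gamma^2\Sigma$. Over an epoch, $\mathbb E\|x-y\|^2$ therefore increases by at most $2\gamma^3n\bar L\,\Sigma$.

At the two ends of the epoch, $y(0)=x_*$ and $\operatorname{prox}_{\gamma n\psi}(y(1))=x_*$. Strong convexity of $\psi$ makes this proximal map $(1+\gamma\mu n)^{-1}$-Lipschitz. Since $(1+\gamma\mu n)^2\ge1+2\gamma\mu n$, we obtain

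$$
(1+2\gamma\mu n)\,\mathbb E\|x_{t+1}-x_*\|^2\le\mathbb E\|x_t-x_*\|^2+2\gamma^3n\bar L\,\Sigma .
$$

Unrolling and using $\sum_{j\ge1}(1+2\gamma\mu n)^{-j}=1/(2\gamma\mu n)$ completes the proof. ∎
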